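# Near-Optimal Partition of Delay Requirements on Multicast Trees in One Round Trip with Short Messages

Claude

*Autonomous unpublished manuscript*

Abstract—**We ask how much a sub-tree must tell its parent if the end-to-end delay requirements of a given multicast tree are to be partitioned in a single round trip. The tree has $n$ links, delays are integers up to $D$, and each link has a private nonincreasing cost function whose finite values are integers up to $C$. No convexity is assumed. We give a deterministic protocol, in which the links know $n$, $C$ and $D$, that violates no delay requirement and has cost within $1+\epsilon$ of the optimum. Each link sends one upstream message of $\epsilon^{-2}\,\mathrm{polylog}(nCD)$ bits, whatever the depth of the tree. The total computation is $n\epsilon^{-3}\,\mathrm{polylog}(nCD)$. For sufficiently large $C$ and $D$, every deterministic one-round-trip protocol needs messages of $\Omega(\epsilon^{-1}\log C\log D)$ bits. We also show that a middle portion of a tree, taken by itself, has a short summary of accuracy $2+\epsilon$, whereas any accuracy below $2$ may require one bit per link. For convex costs this threshold disappears.**

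Keywords—**QoS partitioning, Multicast, Signaling, Message size, Nonconvex costs, Topology aggregation.**

## I. Introduction

A multicast connection with delay guarantees is set up by obtaining a local delay bound from every link of its tree. Tighter bounds consume more resources, so the way in which the end-to-end requirements are divided among the links determines the cost of the connection. The cost of a bound depends on the current load of the link and is known only there. A good partition therefore has to be found by signaling.

Lorenz and Orda [10] formulated this optimization problem and solved it for convex costs. They showed that a sub-tree behaves like a single equivalent link, and they gave a distributed algorithm that reaches the optimum in $O(t^3\log(D/n))$ time units on a tree of depth $t$. Its control messages travel up and down the tree many times. The equal and proportional heuristics [6] need very little information, but can be far from optimal. Nothing faster than about one traversal of the tree can be expected, since a leaf's delay depends on the costs near the source.

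This suggests the following question. Suppose that each link sends one message toward the source, and must commit to its delay when the reply arrives. *How long must the messages be for the partition to be nearly optimal?* Sending the cost function of the equivalent link takes up to $D+1$ numbers. Rounding that function at every hop makes the errors multiply, and the standard analysis then requires tables of size proportional to $t/\epsilon$.

We show that polylogarithmic messages suffice on every tree, for every fixed $\epsilon$ (Theorem 1). The result holds for arbitrary nonincreasing integer costs and heterogeneous members, and the delay requirements are not relaxed. Executed centrally, the protocol is an approximation scheme whose running time is nearly linear in $n$, regardless of the depth. The message size must grow at least linearly with $1/\epsilon$ for deterministic protocols, once $C$ and $D$ are large enough (Theorem 2). Our upper bound is quadratic in $1/\epsilon$, and we do not close this gap.

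The usual remedy for accumulating errors is to regroup a deep computation into a balanced one [4] and compress the parts. Here the parts are incompressible: describing a middle portion of the tree within any factor below $2$ may take one bit per link (Theorem 3). Our protocol rests on a different fact. Any allocation along a path can be replaced by one that is no slower at any node, costs almost the same, and consists of a few pieces. Each piece is either a single link or a stretch of links that all respond to one price per unit of delay, subject to one spending cap. Such stretches can be summarized, and the few exceptional links are handled as they are encountered.

The closest earlier results are centralized approximation schemes for nonconvex costs. Raz and Shavitt [13] treated discrete cost functions, and Lorenz, Orda, Raz and Shavitt [11] treated general ones. Orda and Sprintson [12] used divide and conquer to reduce the dependence on the network size and to allow precomputation. On a path, their balanced grouping keeps the number of successive roundings logarithmic. On a tree, that number grows with the depth. To our knowledge, neither polylogarithmic messages in one round trip nor a nearly linear approximation scheme was known for general costs on arbitrary trees.

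Short summaries that survive aggregation over an arbitrary tree are known for quantiles and related statistics [1], [7], where there is only one merging operation. Our recursion alternates between two operations, addition and min-plus convolution. Small-space approximations of a different dynamic program appear in [14].

We use several known tools. Geometric rounding of monotone functions is standard [8]. The separation of large and small items goes back to Ibarra and Kim [9], and the replacement of small items of similar density by a canonical choice appears in work on unsplittable flow [2]. We also use heavy paths [15] and binary-counter merging [3]. The new ingredients are the few-piece replacement of Lemma 2 and its use as a system of shortcuts in a one-pass recursion.

Section II states the model. Section III proves the replacement lemma for paths. Section IV presents the multicast protocol and the lower bound. Section V considers the aggregation of middle portions of a tree, and Section VI concludes.

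## II. Model and Problems

### A. Requirements and Costs

A multicast tree $T$ has $n\ge2$ links, and its source has a single outgoing link $r$. Several outgoing links can be treated independently. For a link $l$, let $N(l)$ be its children, namely the links that leave its lower node. Let $T_l$ consist of $l$ and all links below it.

Each link has a requirement $D_l\in\{0,\dots,D\}$. This is the requirement of the member at its lower node, or $D$ if that node is not a member. All leaves are members. A partition assigns a delay $x_l\in\{0,\dots,D\}$ to every link. It is *feasible* if, for every $l$, the total delay from the source to the lower node of $l$ is at most $D_l$.

The cost of a partition is $c(\boldsymbol x)=\sum_l c_l(x_l)$, where
$$c_l:\{0,\dots,D\}\to\{0,\dots,C\}\cup\{\infty\}$$
is nonincreasing and $C,D\ge1$. An infinite cost marks a delay that the link cannot guarantee. Evaluating $c_l$ at a point counts as one operation.

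The *budget* at a node is $D$ minus the delay from the source. Functions of a budget are defined on the integers $B\le D$ and are infinite for $B<0$. Let $h_l(B)=0$ if $B\ge D-D_l$, and $h_l(B)=\infty$ otherwise. The least cost of $T_l$, entered with budget $B$, satisfies
$$\Phi_l(B)=\min_{0\le x\le D}\Big\{c_l(x)+h_l(B-x)+\sum_{e\in N(l)}\Phi_e(B-x)\Big\}.\tag{1}$$
This is the tree cost function of [10]. The optimum is $\Phi_r(D)$.

### B. Problem Formulation

We regard each link as a processor that knows $c_l$, $D_l$ and the parameters $n,C,D,\epsilon$. A *one-round-trip protocol* has two phases. In the upstream phase, each link waits for its children and then sends one message to its parent. In the downstream phase, which starts at $r$, each link fixes its delay and sends one message to each child. Links retain their state between the phases.

*Problem RT-MOPQ (Round-Trip Multicast Partition):* Find a one-round-trip protocol with short messages that, whenever $\Phi_r(D)<\infty$, produces a feasible partition of cost at most $(1+\epsilon)\Phi_r(D)$.

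### C. Notations

Logarithms are to base $2$. Put $\Lambda=\lceil\log(4nCD)\rceil$. A *word* has $O(\Lambda)$ bits, and $\tilde O$ hides powers of $\Lambda$. We assume $2^{-\Lambda}\le\epsilon\le1$, since the lower end of this range already forces an optimal solution.

For $\gamma\in\{1,\frac12,\frac14,\dots\}$, let
$$G_\gamma=\{(1+i\gamma)2^a:\ i,a\in\mathbb Z,\ 0\le i<1/\gamma\}\cup\{0,\infty\}.$$
Let $\lceil v\rceil_\gamma$ be the least element of $G_\gamma$ that is at least $v$. Rounding is monotone, maps integers to integers, and satisfies $v\le\lceil v\rceil_\gamma\le(1+\gamma)v$. Consider a nonincreasing function whose finite values are nonnegative integers of size $2^{O(\Lambda)}$. After rounding it has $O(\Lambda/\gamma)$ steps, and listing them takes $O(\Lambda/\gamma)$ words. Only costs will be rounded by the protocol. Delays are kept exactly.

Let $\rho$ be the least power of two that is at least $1+\log n$. Let $\delta$ be the largest power of two not exceeding $\epsilon/(10\rho)$. Each link works with $\hat c_l=\lceil c_l\rceil_\delta$. The finite values of $\hat c_l$ are at most $2C$, so every finite total cost is less than $2^\Lambda$.

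### D. Example

Suppose that every link evaluates (1), rounds the result up to $G_\gamma$, and forwards it. Take a path whose last link has constant cost $C$, a power of two with $C\ge1/\gamma$, and whose other $t-1$ links have constant cost $1$. The true cost is $C+t-1$. However, every link pushes the reported cost to the next point of $G_\gamma$, so the report doubles every $1/\gamma$ links.

On a path this is easily repaired. Any group of consecutive links is equivalent to one link, so the links can be combined in a balanced order. A group of links with side branches attached has no such equivalent.

## III. Allocations on a Path

Let $\boldsymbol x$ and $\boldsymbol y$ be allocations on a path directed away from the source. We say that $\boldsymbol y$ *dominates* $\boldsymbol x$ if every prefix of the path has at most as much delay under $\boldsymbol y$ as under $\boldsymbol x$. Replacing $\boldsymbol x$ by $\boldsymbol y$ does not reduce the budget at any node, so it harms no side branch.

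### A. Prices and Caps

The *prices* $\lambda_0<\dots<\lambda_L$ are the elements of $G_\delta$ in $[2^{-\Lambda},2^\Lambda]$. Thus
$$L=2\Lambda/\delta,\qquad \lambda_k\le(1+\delta)\lambda_{k-1},\qquad \lambda_0D<1,\qquad\lambda_L>2C.$$
The *caps* are $0,1,2,4,\dots,2^\Lambda$. A *rule* is a pair $\mu=(\theta,\lambda)$ of a cap and a price, so there are $O(\Lambda^2/\delta)$ rules.

The *response* $\xi_l(\mu)$ of link $l$ is the smallest $x$ that minimizes $\hat c_l(x)+\lambda x$ subject to $\hat c_l(x)\le\theta$. If no delay meets the cap, we set $\xi_l(\mu)=D$. A link can compute its responses without communication.

Set $w_1=\lambda_1$ and $w_k=\lambda_k-\lambda_{k-1}$ for $2\le k\le L$. Then
$$\sum_{k=1}^L\frac{w_k}{\lambda_{k-1}}\le1+L\delta\le3\Lambda.\tag{2}$$
The first lemma associates a convex function with the responses of a link.

*Lemma 1:* Fix a link $l$, a cap $\theta$ and a delay $x$ with $\hat c_l(x)\le\theta$. Write $\xi^k=\xi_l(\theta,\lambda_k)$ and
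$$\psi_l(z)=\hat c_l(\xi^0)+\sum_{k=1}^Lw_k(\xi^{k-1}-z)^+.$$
Then:

(a) $0\le\xi^{k'}-\xi^k\le\theta/\lambda_{k'}$ whenever $k'<k$.

(b) $\xi^L\le x$.

(c) $\hat c_l(\xi^k)\le\psi_l(\xi^k)$ for all $k$, and $\psi_l(x)\le(1+\delta)\hat c_l(x)$.

*Proof:* We omit the subscript $l$. For $k'<k$, the optimality of the two responses gives
$$\lambda_{k'}(\xi^{k'}-\xi^k)\le\hat c(\xi^k)-\hat c(\xi^{k'})\le\lambda_k(\xi^{k'}-\xi^k).\tag{3}$$
Since $\lambda_{k'}<\lambda_k$ and the middle term is at most $\theta$, (a) follows.

If $\xi^L>x$, then $\lambda_L\le\lambda_L(\xi^L-x)\le\hat c(x)-\hat c(\xi^L)\le2C$, which is false. This proves (b).

The function $\psi$ equals $\hat c(\xi^0)$ for $z\ge\xi^0$ and has slope $-\lambda_k$ on $[\xi^k,\xi^{k-1}]$. By (3), the increment $\psi(\xi^k)-\psi(\xi^{k-1})$ lies between $\hat c(\xi^k)-\hat c(\xi^{k-1})$ and $1+\delta$ times that amount. Summing gives
$$\hat c(\xi^k)\le\psi(\xi^k)\le(1+\delta)\hat c(\xi^k).$$

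It remains to bound $\psi(x)$. We have $\hat c(\xi^0)\le\hat c(x)+\lambda_0D<\hat c(x)+1$, so $\hat c(\xi^0)\le\hat c(x)$ by integrality. This settles the case $x\ge\xi^0$. Otherwise, by (b), $\xi^k\le x<\xi^{k-1}$ for some $k\ge1$. Then
$$\begin{aligned}\psi(x)&=\psi(\xi^{k-1})+\lambda_k(\xi^{k-1}-x)\\&\le(1+\delta)\big[\hat c(\xi^{k-1})+\lambda_{k-1}(\xi^{k-1}-x)\big]\le(1+\delta)\hat c(x),\end{aligned}$$
where the last step uses the optimality of $\xi^{k-1}$. ■

### B. Few Pieces Suffice

A *piece* of an allocation is either a single link with an arbitrary delay, or a set of consecutive links whose delays are their responses to a common rule.

*Lemma 2:* Let $\boldsymbol x$ be an allocation of finite cost $W=\hat c(\boldsymbol x)$ on a downward path of $T$. There is an allocation $\boldsymbol y$ that dominates $\boldsymbol x$, satisfies $\hat c(\boldsymbol y)\le(1+2\delta)W$, and can be divided into at most $15\Lambda/\delta$ pieces.

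*Proof:* Let $\tau=\delta W/(3\Lambda)$, and let $\theta$ be the largest cap not exceeding $\tau$. Call a link *large* if its cost under $\boldsymbol x$ exceeds $\theta$, and *small* otherwise. A large link costs more than $\tau/2$: if $\theta\ge1$ then $\theta>\tau/2$, and if $\theta=0$ then $\tau<1$. Hence there are at most $6\Lambda/\delta$ large links. We leave their delays unchanged.

Number the small links $1,2,\dots$ from the top, and write $\xi_j^k=\xi_j(\theta,\lambda_k)$. It suffices to achieve domination on this subsequence. Having chosen $y_1,\dots,y_{j-1}$, call an index $k$ *admissible for $j$* if
$$(y_1,\dots,y_{j-1},\xi_j^k,\xi_{j+1}^k,\dots)\quad\text{dominates}\quad(x_1,x_2,\dots).$$
Let $\kappa_j$ be the smallest admissible index, and set $y_j=\xi_j^{\kappa_j}$. That is, each link takes the lowest price that could be kept to the end of the path.

By Lemma 1(b), $L$ is admissible for $j=1$. By definition, $\kappa_j$ is admissible for $j+1$. Thus the construction is well defined, $\kappa_1\ge\kappa_2\ge\cdots$, and $\boldsymbol y$ dominates $\boldsymbol x$. The small links form at most $L+1$ runs of equal price. Each large link is a piece and splits at most one run. The number of pieces is therefore at most $L+1+12\Lambda/\delta\le15\Lambda/\delta$.

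We turn to the cost. For $1\le k\le L$, define, with sums over the small links,
$$U_k=\sum_j(\xi_j^{k-1}-x_j)^+,\qquad V_k=\sum_j(\xi_j^{k-1}-y_j)^+.$$
We claim that
$$V_k\le U_k+\theta/\lambda_{k-1}.\tag{4}$$
By Lemma 1(a), only links with $\kappa_j\ge k$ contribute to $V_k$. If there are none, (4) is clear. Otherwise let $j$ be the last of them, so that $V_k=\sum_{i\le j}(\xi_i^{k-1}-y_i)$.

The index $k-1$ is not admissible for $j$. The prefixes that end before $j$ cause no violation, so for some $q\ge j$,
$$\sum_{i<j}y_i+\sum_{i=j}^q\xi_i^{k-1}>\sum_{i\le q}x_i.$$
Subtracting both sides from $\sum_{i\le q}\xi_i^{k-1}$ yields
$$\sum_{i<j}(\xi_i^{k-1}-y_i)<\sum_{i\le q}(\xi_i^{k-1}-x_i)\le U_k.$$
The remaining term $\xi_j^{k-1}-y_j$ is at most $\theta/\lambda_{k-1}$ by Lemma 1(a). This proves (4).

By Lemma 1(c), (4) and (2),
$$\sum_j\hat c_j(y_j)\le\sum_j\psi_j(y_j)=\sum_j\psi_j(x_j)+\sum_{k=1}^Lw_k(V_k-U_k)\le(1+\delta)\sum_j\hat c_j(x_j)+3\Lambda\theta.$$
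Since $3\Lambda\theta\le\delta W$, adding the large links completes the proof. ■

*Remark 1:* Prices without caps would not suffice. Let links that save one unit of delay at cost $1$ alternate with links that save $n^3$ units at cost $n^2$, and let $\boldsymbol x$ buy exactly the former. A dominating allocation of comparable cost must do the same. Yet every price that buys a link of the first kind also buys its neighbors.

## IV. Solution to Problem RT-MOPQ

### A. Chains and Blocks

The *heavy* child of a link is a child with the largest sub-tree, with ties broken arbitrarily. The other children are *light*. Following heavy children divides $T$ into *chains*, each ending at a leaf. We number the links of a chain $1,2,\dots$ **from the bottom**, and use these numbers as subscripts. A link can identify its heavy child and its own number during the upstream phase.

Every link $l$ will compute an estimate $F_l$ of $\Phi_l$. Within a chain, put $F_0(B)=0$ for $B\ge0$, and let
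$$g_i(B)=h_i(B)+\sum_{e\text{ a light child of }i}F_e(B).$$

A *block* is an interval $I=(j,i]$ of a chain whose length is a power of two dividing $i$. If all links of an interval $I$ follow a rule $\mu$, their total delay is $X_I^\mu=\sum_{k\in I}\xi_k(\mu)$. The cost of a block under this rule, including the estimates for its side branches, is
$$\bar A_I^\mu(B)=\sum_{k\in I}\Big[\hat c_k(\xi_k(\mu))+g_k\big(B-X_{(k-1,i]}^\mu\big)\Big].$$
This is a nonincreasing function of a single variable. If a block has lower half $J$ and upper half $I$, then
$$\bar A_{J\cup I}^\mu(B)=\bar A_I^\mu(B)+\bar A_J^\mu(B-X_I^\mu).\tag{5}$$

The *record* of a block $I=(j,i]$ contains $F_j$ and, for every rule $\mu$, the number $X_I^\mu$ and a rounded version $A_I^\mu$ of $\bar A_I^\mu$. We use two precisions. One is $\gamma=\delta/\rho$. The other, $\eta$, is the largest power of two not exceeding $\delta^2/(30\rho\Lambda)$.

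### B. The Protocol

Procedure UP (Fig. 1) maintains a stack of records in the manner of a binary counter. Assignments that involve $\mu$ or $B$ are made for all rules and all budgets.

```
UP(l):
1  if l is a leaf, set i ← 1 and start an empty stack;
   otherwise read i−1, F_{i−1} and the stack from the heavy child
2  form g_i from the messages of the light children
3  Q(B) ← min_x { ĉ_i(x) + g_i(B−x) + F_{i−1}(B−x) }
4  I ← (i−1, i];   X_I^μ ← ξ_i(μ)
   A_I^μ(B) ← ⌈ ĉ_i(ξ_i(μ)) + g_i(B−ξ_i(μ)) ⌉_γ
5  while the top of the stack is a block J = (j, j′] with |J| = |I|
6      pop J;   X_{J∪I}^μ ← X_I^μ + X_J^μ
7      A_{J∪I}^μ(B) ← ⌈ A_I^μ(B) + A_J^μ(B−X_I^μ) ⌉_γ;   I ← J∪I
8      Q(B) ← min{ Q(B), min_μ [ A_I^μ(B) + F_j(B−X_I^μ) ] }
9  push the record of I;   F_i ← ⌈Q⌉_η
10 send |T_l|, i, F_i and the stack to the parent
```
Fig. 1. Procedure UP

The stack sent by link $i$ divides $(0,i]$ according to the binary expansion of $i$, so it holds at most $\rho$ records. The loop forms exactly the blocks of length at least two that end at $i$. All the functions computed are nonincreasing.

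Line 3 is the ordinary recursion (1). Line 8 is a shortcut: it derives $F_i$ directly from $F_j$, and so avoids the roundings of the intermediate estimates.

Procedure DOWN (Fig. 2) recovers the partition. Its argument $q$ counts the links of the chain that are still committed to the rule $\mu$. If $F_r(D)=\infty$, the source rejects the connection. Otherwise $r$ starts with $B=D$ and $q=0$.

```
DOWN(l; B, μ, q):
1  if q = 0, find a term that attains Q(B) in UP(l):
2      for a term of Line 3, set x_l to its delay x
3      for a term of Line 8, set μ to its rule and q to its block length
4  if q > 0, set x_l ← ξ_l(μ) and q ← q−1
5  send (B−x_l, μ, q) to the heavy child
6  send (B−x_l, μ, 0) to every light child
```
Fig. 2. Procedure DOWN

### C. Analysis

*Lemma 3:* For every block $I$ and rule $\mu$, $\ \bar A_I^\mu\le A_I^\mu\le e^\delta\bar A_I^\mu$.

*Proof:* By (5) and induction on $a$, a block of length $2^a$ satisfies $\bar A_I^\mu\le A_I^\mu\le(1+\gamma)^{a+1}\bar A_I^\mu$. Here $a+1\le\rho$ and $\gamma\rho=\delta$. ■

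We first verify that every finite estimate can be realized.

*Lemma 4:* Suppose that DOWN is invoked at $l$ with $q=0$ and a budget $B$ for which $F_l(B)<\infty$. Then the resulting allocation meets all requirements in $T_l$, and its cost under $\hat c$ is at most $F_l(B)$.

*Proof:* We use induction on $|T_l|$. Let $l$ be link $i$ of its chain, and recall that $Q(B)\le F_i(B)$.

Suppose that the chosen term comes from Line 3. It is finite, so $h_i(B-x_l)=0$. Every child is invoked with $q=0$ and a budget at which its estimate is finite. The term is $\hat c_l(x_l)$ plus the sum of these estimates, and the claim follows by induction.

Suppose instead that it comes from Line 8, with block $I=(j,i]$ and rule $\mu$. Then all links of $I$ follow $\mu$. The light children of a link $k\in I$ are invoked with $q=0$ and budget $B-X_{(k-1,i]}^\mu$. Link $j$, if $j>0$, is invoked with $q=0$ and budget $B-X_I^\mu$. By Lemma 3,
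$$\bar A_I^\mu(B)+F_j(B-X_I^\mu)\le Q(B)<\infty.$$
Hence all the terms $h_k$ on the left vanish, and all the estimates on the left are finite. By induction, the requirements in the remaining sub-trees are met, and the left side bounds the total cost. ■

Next, we bound the loss along one chain. For an allocation $\boldsymbol x$ on its links $1,\dots,i$, let
$$v(\boldsymbol x,B)=\sum_{k=1}^i\big[\hat c_k(x_k)+g_k(B-x_k-\dots-x_i)\big].$$

*Lemma 5:* $F_i(B)\le e^{4\delta}v(\boldsymbol x,B)$ for every $\boldsymbol x$ and $B$.

*Proof:* Assume that the right side is finite, and take $\boldsymbol y$ from Lemma 2. Since $\boldsymbol y$ dominates $\boldsymbol x$ and the functions $g_k$ are nonnegative and nonincreasing,
$$v(\boldsymbol y,B)\le(1+2\delta)v(\boldsymbol x,B).$$

Divide each piece of $\boldsymbol y$ into the maximal blocks that it contains. A piece has at most two of each length, hence at most $2\rho$ in all. We obtain $0=i_0<\dots<i_H=i$ with $H\le30\rho\Lambda/\delta$, where each $(i_{u-1},i_u]$ is a single link or a block that follows one rule.

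Let $B_u=B-\sum_{k>i_u}y_k$, and let $v_u$ be the contribution of $(i_{u-1},i_u]$ to $v(\boldsymbol y,B)$. Line 3 in the case of a single link, and Line 8 with Lemma 3 otherwise, give
$$F_{i_u}(B_u)\le(1+\eta)\big[e^\delta v_u+F_{i_{u-1}}(B_{u-1})\big].$$
Since $g_1(B_0)$ is finite, $B_0\ge0$ and $F_0(B_0)=0$. As $\eta H\le\delta$, iterating gives
$$F_i(B)\le(1+\eta)^He^\delta v(\boldsymbol y,B)\le e^{2\delta}(1+2\delta)v(\boldsymbol x,B)\le e^{4\delta}v(\boldsymbol x,B).\qquad■$$

Let $\hat\Phi_l$ be the tree cost function for the costs $\hat c$, so that $\Phi_l\le\hat\Phi_l\le(1+\delta)\Phi_l$.

*Lemma 6:* For every link $l$, $\ \Phi_l\le F_l\le(1+\epsilon)\Phi_l$.

*Proof:* The first inequality follows from Lemma 4. For the second, we show by induction on $|T_l|$ that
$$F_l\le\exp\big(4\delta(1+\log|T_l|)\big)\,\hat\Phi_l.$$
Let $l$ be link $i$ of its chain. A light child $e$ of any of the links $1,\dots,i$ has $|T_e|\le|T_l|/2$, hence $F_e\le\exp(4\delta\log|T_l|)\hat\Phi_e$. Unrolling (1) along the chain expresses $\hat\Phi_l(B)$ as $\min_{\boldsymbol x}v(\boldsymbol x,B)$ with each $F_e$ replaced by $\hat\Phi_e$. Therefore
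$$\min_{\boldsymbol x}v(\boldsymbol x,B)\le\exp(4\delta\log|T_l|)\,\hat\Phi_l(B),$$
and Lemma 5 completes the induction. Finally, $e^{4\delta\rho}(1+\delta)\le e^{5\delta\rho}\le e^{\epsilon/2}\le1+\epsilon$. ■

*Theorem 1:* For every tree and all nonincreasing integer costs as in Section II, Procedures UP and DOWN solve Problem RT-MOPQ. Upstream messages have $O(\epsilon^{-2}\Lambda^3\log^4n)$ words, and downstream messages have $O(1)$ words. The total computation is $\tilde O(n/\epsilon^3)$.

*Proof:* Feasibility and the cost bound follow from Lemmas 4 and 6.

By Lemma 6, the finite values of $F_l$ are at most $2C|T_l|$. By Lemma 3, those of $A_I^\mu$ are then $O(nC)$. Thus an estimate $F_l$ takes $O(\Lambda/\eta)=O(\Lambda^2\rho/\delta^2)$ words, and a function $A_I^\mu$ takes $O(\Lambda/\gamma)=O(\Lambda\rho/\delta)$ words. With $O(\Lambda^2/\delta)$ rules, a record takes $O(\Lambda^3\rho/\delta^2)$ words. A message has at most $\rho$ records, and $1/\delta=O(\rho/\epsilon)$. This gives the upstream bound. A downstream message holds a budget, the index of a rule and a counter.

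A link finds the $\tilde O(1/\epsilon)$ steps of $\hat c_l$ by binary searches. Only their left endpoints need be considered, both for the responses and in Line 3. Sums and minima of shifted step functions are computed by sweeping their breakpoints, in time nearly linear in the total number of steps.

The function $g_i$ has $\tilde O((1+|N(l)|)/\epsilon^2)$ steps, so Lines 1–4 take $\tilde O((1+|N(l)|)/\epsilon^3)$ time. An iteration of the loop takes $\tilde O(1/\epsilon^3)$ time. There are at most $n$ iterations in the whole tree, because each link pushes one record. Lines 9–10 and Procedure DOWN fit within the same bounds. ■

*Remark 2:* The message of $l$ depends only on $T_l$ and the global parameters, and it serves all budgets at once. After a change in one cost function or requirement, only the links between that point and the source need to repeat UP.

### D. A Lower Bound

*Theorem 2:* Let $K=\lfloor\ln(\epsilon C/2)/(4\epsilon)\rfloor$, and suppose that $1\le K\le D$. Every deterministic protocol for Problem RT-MOPQ uses at least $\binom DK$ distinct upstream messages, even on a path of two links. In particular, if $C\ge(120/\epsilon)^2$ and $D\ge(\epsilon^{-1}\log C)^2$, some message has $\Omega(\epsilon^{-1}\log C\log D)$ bits.

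*Proof:* Put $a_0=\lceil1/\epsilon\rceil$ and $a_{k+1}=\lfloor(1+\epsilon)a_k\rfloor+1$. Then $(1+\epsilon)a_k<a_{k+1}\le(1+2\epsilon)a_k$, and $a_{2K}\le(2/\epsilon)e^{4\epsilon K}\le C$.

The path has one member, at its end, with requirement $D$. For each $K$-element set $S\subseteq\{1,\dots,D\}$, give the lower link the cost
$$c^S(x)=a_{2|\{\sigma\in S:\ \sigma>x\}|}.$$
These functions are distinct, and all equal $a_0$ at $D$. Suppose that two of them produce the same message. We may name them so that $c^S(d)\le a_{2k}$ and $c^{S'}(d)\ge a_{2k+2}$ for some $d<D$ and $k<K$.

Let $r$ cost $0$ for $x\ge D-d$, and $a_{2k+1}-a_0$ otherwise. It chooses the same delay in both instances. If $x_r<D-d$, the cost under $S$ is at least $a_{2k+1}$, while the optimum is at most $a_{2k}$. If $x_r\ge D-d$, the cost under $S'$ is at least $a_{2k+2}$, while the partition $(0,D)$ costs $a_{2k+1}$. Either way the ratio exceeds $1+\epsilon$, a contradiction.

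Under the additional assumptions, $(\ln C)/(8\epsilon)\le K\le\sqrt D$. Hence $\binom DK\ge(D/K)^K\ge D^{K/2}$. ■

## V. Aggregation Issues

A record in our protocol includes an estimate for everything below its block. In a hierarchical network, one would prefer each domain to advertise a summary of itself alone. We now determine the accuracy that short summaries of this kind can offer.

A *cluster* is a multicast tree with $n$ links and a distinguished *exit* node, at which an unknown sub-tree may be attached. For $B,d\in\{0,\dots,D\}$, let $f(B,d)$ be the least cost of meeting the cluster's requirements from entry budget $B$, with delay at most $d$ to the exit. Attaching a sub-tree with cost function $\Phi$ gives the total cost $\min_d\{f(B,d)+\Phi(B-d)\}$.

An *$\alpha$-aggregate* is a string from which a fixed decoder, knowing only the global parameters, computes a function $\tilde f$ with $f\le\tilde f\le\alpha f$. The function $f$ is nonincreasing in both variables. It also has the following property, where $\wedge$ denotes the coordinatewise minimum.

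*Lemma 7:* $f(z\wedge z')\le f(z)+f(z')$.

*Proof:* Assume that the right side is finite. Take optimal allocations for $z$ and $z'$, and give each link the smaller of its two delays. The result satisfies the constraints of both, and each link pays one of its two original costs. ■

*Theorem 3:*

(a) Every cluster has a $(2+\epsilon)$-aggregate of $O(\Lambda/\epsilon)$ words.

(b) For $\alpha<2$, $\alpha$-aggregates require at least $n$ bits in the worst case. This holds even for paths with a member at the lower node of every link, with $C=2$ and $D=O(n^2)$.

(c) Every cluster with convex link costs has a $(1+\epsilon)$-aggregate of $O(\Lambda^3/\epsilon^2)$ words.

*Proof:* (a) Monotonicity and Lemma 7 give
$$f(B,d)\le f(B,D)+f(D,d)\le2f(B,d).$$
Store the two functions in the middle, each rounded up by a factor of at most $1+\epsilon/2$.

(b) Number the links $1,\dots,n$ from the entry, and let the last node be the exit. For $\boldsymbol b\in\{1,2\}^n$, let link $j$ cost $0$ if $x\ge n+j$, and $b_j$ otherwise. In the latter case we say that the link is *bought*. Put
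$$P_j=\sum_{k\le j}(n+k),\qquad D=P_n+n,\qquad D_j=P_j+n-j.$$

Fix $i$, and consider $B=P_n+i-1$ and $d=P_n-(n+i)$. Member $j$ requires the first $j$ links to have total delay at most $P_j-(j-i+1)$. All constraints are met by setting $x_i=0$ and $x_j=n+j$ for $j\ne i$. Hence $f(B,d)\le b_i$.

Conversely, member $i$ forces the purchase of some link $j\le i$. If $j<i$, that link saves at most $n+j<n+i$, so the exit forces a second purchase. The cost is then at least $2\ge b_i$. Thus $f(B,d)=b_i$.

An $\alpha$-aggregate with $\alpha<2$ therefore determines $\boldsymbol b$. There are $2^n$ distinct aggregates, and one of them has at least $n$ bits.

(c) See the appendix. ■

Convexity is thus unnecessary for short messages in one round trip, but it does matter when a domain must be summarized independently of what lies below it.

## VI. Conclusions

We showed that one round trip, with messages of $\tilde O(1/\epsilon^2)$ bits, yields a feasible and $(1+\epsilon)$-optimal delay partition on any multicast tree with nonincreasing integer costs. The reason is that a nearly optimal allocation along a chain changes its rule only a few times. The number of roundings that affect it is therefore polylogarithmic for fixed $\epsilon$, however long the chain is.

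The result is asymptotic. The logarithmic factors are substantial, and plain rounded tables remain preferable on shallow trees. The main question left open is the exact dependence of the message size on $\epsilon$, which lies between $1/\epsilon$ and $1/\epsilon^2$ up to logarithmic factors. It would also be useful to know whether the number of words can be made independent of $D$.

## Appendix

*Proof of Theorem 3(c):* Interpolate each link cost linearly between consecutive integers of its finite domain. Let $\bar f$ be defined like $f$, but with real delays and real arguments. It is nonincreasing, and it is convex because the costs are convex and the constraints are linear.

At integer arguments $\bar f=f$, by the following standard rounding. Let $\pi_u$ be the delay from the entry to node $u$ in a real solution of finite cost. Replace every $\pi_u$ by $\lfloor\pi_u+Z\rfloor$, using a single $Z$ uniform in $[0,1)$. All integer bounds on node delays and link delays are preserved. Each link delay is rounded to its floor or ceiling with unchanged mean, so the expected cost is unchanged. Some outcome is therefore an integer solution of no greater cost.

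Let $\beta$ be the largest power of two not exceeding $\epsilon/3$. For each $W\in\{0,1,2,4,\dots,2^\Lambda\}$ such that $\{z:f(z)\le W\}$ is nonempty, let $o_W$ be the coordinatewise minimum of that set. It is the minimum of two points of the set, so $f(o_W)\le2W$ by Lemma 7.

Store every point $o_W+(a,a')$ of the domain for which $a$ and $a'$ are integers in $G_\beta$, together with its value of $f$. This takes $O(\Lambda\cdot(\Lambda/\beta)^2)$ words. Define $\tilde f(z)$ as the least value stored at a point $z'\le z$, or $\infty$ if there is none. Monotonicity gives $\tilde f\ge f$.

Suppose that $f(z)<\infty$, and take the least $W$ with $f(z)\le W$. Then $W\le2f(z)$ and $o_W\le z$. Rounding both coordinates of $z-o_W$ down to $G_\beta$ gives a stored point $z'$ with
$$(1-\beta)z+\beta o_W\le z'\le z.$$
By the monotonicity and convexity of $\bar f$,
$$\tilde f(z)\le f(z')\le(1-\beta)f(z)+2\beta W\le(1+3\beta)f(z)\le(1+\epsilon)f(z).\qquad■$$
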